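# TWO KEY DIMENSIONS PER RELEVANT TOKEN: THE EXACT COST OF UNKNOWN SUPPORT WITH AND WITHOUT ADAPTIVE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attention head has to find the tokens that matter, and it pays for the search in samples and in width. We determine both prices in nonparametric regression. The target is an anisotropic Besov function, of effective smoothness $\bar s$, of $k$ unknown coordinates out of $D$. Here $k$ is fixed and $M=\binom Dk$. Exact least squares over one-head transformers with sinusoidal codes of dimension $2k$ attains the minimax rate $n^{-2\bar s/(2\bar s+1)}+(\log M)/n$. The previous guarantee needed codes of dimension of order $k^2\log D$ and lost logarithmic factors in both terms. The dimension $2k$ is exact. With any fixed keys of dimension $2k-1$, any values of bounded dimension and norm, and any readout with polynomial Lipschitz constant, some target is asymptotically predicted no better than by zero.

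Without adaptive selection, the known lower bound $\min\{1,(M/n)^\beta\}$ for response-affine rules is attained, and it survives clipping or any other pointwise post-processing. This settles an open problem. Choosing among $L\le M$ affine rules after reading the labels has minimax rate $\min\{1,(M/(Ln))^\beta+(\log M)/n\}$. The transformer bound is for an exact minimiser, and we prove nothing about training.

## 1 INTRODUCTION

A learner facing $D$ tokens, of which only $k$ matter, has $M=\binom Dk$ places to look. Anonymous (2026) showed that one positional attention head makes this search cheap, while every rule that is affine in the responses pays a power of $M$. That pair of theorems leaves three questions. Can a head pay only what every estimator must pay? How wide does it have to be? And how much use of the labels does it take to escape the factor $M$?

We keep the model of that paper. The target is $f(x)=g(x_S)$ on $[0,1]^D$, where $|S|=k$ and $g$ lies in an anisotropic Besov ball with effective smoothness $\bar s$ and integrability $p$. There are $n$ observations with Gaussian noise. The two exponents are

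$$\alpha=\frac{2\bar s}{2\bar s+1},\qquad \beta=\frac{2s_*}{2s_*+1},\qquad s_*=\bar s-\Big(\frac1p-\frac12\Big)_+ .$$

Four theorems answer the three questions. In the table, risks are given up to constants and are capped at one.

| | Anonymous (2026) | This paper |
|---|---|---|
| Risk of one head | $n^{-\alpha}\log^{3\alpha}n+\frac{\log^2D\,(\log^2n+\log\log D)}{n}$ | $n^{-\alpha}+\frac{\log M}{n}$, minimax (Theorem 5.1) |
| Key dimension | $\lceil 64k^2\log 2D\rceil$ suffices | $2k$ suffices, $2k-1$ fails (Theorem 5.2) |
| Affine rules | at least $(M/n)^\beta$ | exactly $(M/n)^\beta$ (Theorem 5.3) |
| Clipped affine rules | open | exactly $(M/n)^\beta$, even with arbitrary links (Theorem 5.3) |
| Choice among $L$ affine rules | not covered | exactly $(\frac{M}{Ln})^\beta+\frac{\log M}{n}$ (Theorem 5.4) |

The mechanism in the head is a double root. A nonnegative trigonometric polynomial of degree $k$ can vanish at any $k$ prescribed positions and nowhere else. Its $2k$ nonconstant coefficients give a query that ties the relevant tokens at the top.

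The converse takes more work, because a head need not concentrate its attention in order to select. Unwanted tokens can cancel in the values, and the network can try to undo the mixing. We show that with $2k-1$ key dimensions neither helps, unless the values have growing dimension or the readout amplifies by a superpolynomial factor.

At $D=n$ the contrast is plain. A head with $2k$ key dimensions has risk $O(n^{-\alpha})$, as if the support were known. A head with one dimension fewer has risk bounded away from zero, and so does every clipped affine rule.

Two limits should be stated now. Our head has a number of parameters independent of $D$, but their magnitude is polynomial in $D$, whereas the wider head of Anonymous (2026) has polylogarithmic weights. Also, $k$ is fixed throughout. Section 6 lists the other limits.

## 2 RELATED WORK

**Attention as token selection.** Anonymous (2026) is the closest work, and we take from it the model, the form of the head, and the two priors of Appendix B. Edelman et al. (2022) and Wang et al. (2024) study the sample complexity and the training of sparse selection. The neighbourliness of the moment curve goes back to Carathéodory and Gale (1963). Sanford et al. (2023, Theorems 3 and 16) use it for sparse averaging in dimension $O(k)$ with infinite precision, and prove a lower bound for a restricted family of attention units. Wang et al. (2026) show, by the moment curve and Radon's theorem, that $2k$ is the exact dimension for ranking every set of at most $k$ items on top. That threshold concerns scores. Theorem 5.2 concerns the mean squared error of the whole predictor, and Section 5.2 shows by example that a failure of ranking does not imply a failure of prediction.

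**Unknown support over smoothness classes.** Yang & Tokdar (2015) found the additive form of the minimax risk on sparse Hölder classes. The lower half of Theorem 5.1 is the routine analogue, included to certify that the head is optimal. Suzuki & Nitanda (2021) and Yang & Fan (2026) obtain $n^{-\alpha}$ for ReLU networks on anisotropic Besov balls, up to logarithms. We avoid the logarithms by quantising the readout level by level, a device from the coding of Besov balls (Birgé & Massart, 2000).

**Fixed features, clipping and tuning.** Dimension arguments (Hsu, 2025) give constant risk when the output lies in a label-independent space of dimension at most $M/2$. They cover a choice among $L$ affine rules when $Ln\ll M$. They do not give the noisy rate when $Ln>M$, and clipping destroys the subspace they need. Anato et al. (2026, Proposition 3.5) prove that clipped affine rules retain the exponent $\beta$ on a univariate Besov ball with $p<2$ and uniform design. Theorem 5.3 adds the factor $M$ and allows arbitrary links. It needs a bound without logarithms on the norm of a random tensor matrix, of the kind studied by Rudelson (2012), which we obtain from Tikhomirov (2018).

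## 3 THE TASK, THE TARGETS AND THE COMPARATORS

**Assumption 3.1 (Standing hypotheses).** Fix $k\ge1$, $p,q\in[1,\infty]$, $s\in(0,\infty)^k$ and $F,F_\infty,\sigma>0$. Put $\bar s=(\sum_a1/s_a)^{-1}$ and assume $\bar s>1/p$. Throughout, $n\ge2$ and $D\ge2k$.

With $r=\lfloor s_{\max}\rfloor+1$, the Besov norm on $[0,1]^k$ is

$$\|g\|_{B^s_{p,q}}=\|g\|_{L^p}+\Big\|\Big(2^v\sup_{|h_a|\le2^{-v/s_a}\ \forall a}\|\Delta_h^rg\|_{L^p}\Big)_{v\ge0}\Big\|_{\ell^q},$$

where a difference that leaves the cube counts as zero.

**Definition 3.2 (Targets).** Let $\mathcal G$ be the set of $g$ with $\|g\|_{B^s_{p,q}}\le F$ and $\|g\|_\infty\le F_\infty$, taken in their continuous versions. Let $\mathcal F$ be the set of maps $x\mapsto g(x_{i_1},\dots,x_{i_k})$ with $g\in\mathcal G$ and $S=\{i_1<\dots<i_k\}\subseteq[D]$.

**Definition 3.3 (Observations).** We observe $y_i=f(X_i)+\xi_i$ for $i\le n$. The $X_i$ are i.i.d. from a law $P_X$ on $[0,1]^D$ with density $p_X\in[c_-,c_+]$, where $0<c_-\le c_+<\infty$. The $\xi_i$ are i.i.d. $N(0,\sigma^2)$ and independent of $X=(X_i)_i$. A rule may use a randomisation $\omega$ that, given $X$, is independent of the target and the noise. We write

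$$R(\hat f,f)=\mathbb E\|\hat f-f\|^2_{L^2(P_X)},\qquad \mathcal R(\mathcal L)=\inf_{\hat f\in\mathcal L}\sup_{f\in\mathcal F}R(\hat f,f).$$

**Definition 3.4 (Comparators).** All maps below are measurable.

- $\mathcal L_{\rm aff}$ consists of the rules $\hat f(x)=a(X,\omega,x)+\langle w(X,\omega,x),y\rangle$, with $a$ and $w$ square integrable in $x$.
- $\mathcal L_{\rm link}$ consists of the rules $\hat f(x)=\phi\big(X,\omega,x,\langle w(X,\omega,x),y\rangle\big)$, with $w$ and $\phi$ arbitrary. It includes clipped, thresholded and rounded affine rules.
- $\mathcal L_{\rm sel}(L)$ consists of the rules $\hat f_{\hat l}$, where $\hat f_1,\dots,\hat f_L\in\mathcal L_{\rm aff}$ and $\hat l$ is any function of $(X,\omega,y)$.
- $\mathcal L_{\rm path}(L)$ is the subclass of $\mathcal L_{\rm sel}(L)$ with $\hat f_l(x)=K(x,X)\varphi_l(\mathbf K)y$. Here $K$ is a bounded kernel with Gram matrix $\mathbf K$, and $0\le\varphi_1\le\dots\le\varphi_L$ on the spectrum of $\mathbf K$. The kernel and the filters may depend on $(X,\omega)$.

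The last class includes kernel ridge regression tuned on a grid of $L$ values. It also includes kernel gradient descent from zero, with step size at most $1/\|\mathbf K\|$, stopped at a label-dependent time up to $L$.

The letters $C,c$ and the symbol $\asymp$ refer to positive *structural* constants, which depend only on $(k,s,p,q,F,F_\infty,\sigma,c_\pm)$. An $L^2$ norm with no measure specified is taken for Lebesgue measure on the cube.

## 4 A POSITIONAL HEAD OF WIDTH $2k$

### 4.1 Tokens and sinusoidal codes

Position $j$ has angle $\vartheta_j=2\pi j/D$ and unit code

$$c_j=k^{-1/2}(\cos l\vartheta_j,\ \sin l\vartheta_j)_{l=1}^k\in\mathbb R^{2k}.$$

As in Anonymous (2026), its key is $c_j$ and its value is $x_jc_j$. Here this fixed embedding is a rotary one: it turns the $l$-th coordinate pair of $k^{-1/2}(x_j,0,\dots,x_j,0)$ through the angle $l\vartheta_j$.

### 4.2 The head

The trainable parameters are a query $u\in\mathbb R^{2k}$ and a decoder $W\in\mathbb R^{k\times2k}$:

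$$A_j(u)=\frac{e^{\langle u,c_j\rangle}}{\sum_ie^{\langle u,c_i\rangle}},\qquad h_{u,W}(x)=kW\sum_{j=1}^DA_j(u)\,x_jc_j .\tag{1}$$

Each of these $2k^2+2k$ parameters has modulus at most $B_{\rm sel}=C_1D^{2k}\log(nD)$. The constant $C_1$ is fixed in Appendix A.3.

### 4.3 The network and the estimator

We import two facts from Suzuki & Nitanda (2021, Lemmas 1 and 2 in the numbering of arXiv v2). Let $\mathsf M$ be the tensor-product cardinal B-spline of a fixed order $\mathsf m>s_{\max}+1$. It takes values in $[0,1]$ and is supported in $[0,\mathsf m+1]^k$. For integers $\kappa\ge0$, put $\lambda_a=\lfloor\kappa s_{\min}/s_a\rfloor$ and

$$\mathsf M_{\kappa,j}(z)=\mathsf M\big((2^{\lambda_a}z_a-j_a)_a\big),\qquad j\in\prod_a\{-\mathsf m,\dots,2^{\lambda_a}\}.$$

The number of splines at level $\kappa$ is of order $n_\kappa:=2^{\kappa s_{\min}/\bar s}$.

**(S1)** Every $g\in\mathcal G$ has an expansion $\sum_{\kappa,j}b_{\kappa,j}\mathsf M_{\kappa,j}$ with

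$$\|b_{\kappa,\cdot}\|_{\ell^p}\le C_0\,n_\kappa^{1/p-\bar s}\quad\text{for all }\kappa.\tag{2}$$

**(S2)** For $0<\epsilon\le1/2$, some ReLU network $\check{\mathsf M}$ of depth $O(\log(1/\epsilon))$, bounded width and bounded weights is within $\epsilon$ of $\mathsf M$ on all of $\mathbb R^k$.

The series in (S1) converges uniformly because $\bar s>1/p$. If $p=\infty$, then (2) also holds with $p$ replaced by $\max\{2,2/\bar s\}$ and a larger $C_0$. We make this replacement wherever (2) is used. It does not change $s_*$.

Set

$$N=\lceil n^{1/(2\bar s+1)}\rceil,\qquad \nu=\frac{\bar s-1/p}2,\qquad t_\kappa=\min\Big\{\frac{n_\kappa}N,\frac N{n_\kappa}\Big\},\qquad \delta_\kappa=N^{-\bar s}t_\kappa^\nu .$$

Let $\mathcal B_N$ be the set of arrays that satisfy (2) and have $b_{\kappa,j}\in\delta_\kappa\mathbb Z$. Take $\epsilon=N^{-\bar s-1}$ in (S2), and put $\Phi_b=\sum b_{\kappa,j}\check{\mathsf M}_{\kappa,j}$. By Lemma A.2, this is a ReLU network of depth $O(\log N)$ and width $O(N)$, with $O(N\log N)$ nonzero weights of magnitude $N^{O(1)}$. These orders agree with the budgets of Anonymous (2026).

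**Definition 4.1 (The estimator).** Let $\mathcal H_n$ be the class of maps $\Phi_b\circ h_{u,W}$ clipped to $[-F_\infty,F_\infty]$, with $b\in\mathcal B_N$ and $(u,W)$ in the box above. The estimator $\hat f_n$ minimises $\sum_i(y_i-T(X_i))^2$ over $T\in\mathcal H_n$.

The parameter set is compact and the loss is continuous, so a measurable minimiser exists.

## 5 MAIN RESULTS: THE EXACT COST OF UNKNOWN SUPPORT

### 5.1 What a head of width $2k$ pays

**Theorem 5.1 (One head is minimax).** *For all $n\ge2$ and $D\ge2k$,*

$$\sup_{f\in\mathcal F}R(\hat f_n,f)\le C\min\Big\{1,\ n^{-\alpha}+\frac{\log M}n\Big\}.$$

*This holds for every law $P_X$ on the cube, with or without a density, and $C$ does not depend on $P_X$. Under Definition 3.3, every estimator has worst-case risk at least a constant times the right-hand side.*

The query has polynomial size and constant dimension, so the head contributes only $O(\log(nD))$ to the entropy. The network contributes $O(N)$. Both approximations hold in the supremum norm, which is why the design plays no role.

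### 5.2 Why $2k-1$ dimensions fail

For the converse, keys and values may be unrelated, the query is unrestricted, and any Lipschitz map may follow the pooling.

**Theorem 5.2 (The width threshold).** *There are $\gamma_k,D_k>0$, depending only on $k$, and a structural $a_0>0$ with the following property. Let $D\ge D_k$, and let $d,B\ge1$ satisfy*

$$d\log(BD)\le\gamma_k\log^2D.\tag{3}$$

*Fix any keys $c_1,\dots,c_D\in\mathbb R^{2k-1}$ and any $v_1,\dots,v_D$ in the unit ball of $\mathbb R^d$. Then there is $f\in\mathcal F$ with $\|f\|_{L^2}=a_0$ such that, for every query $u$ and every $B$-Lipschitz map $\Phi:\mathbb R^d\to\mathbb R$, the predictor $T(x)=\Phi\big(\sum_jA_j(u)x_jv_j\big)$ satisfies*

$$\|T-f\|_{L^2}^2\ge a_0^2-CD^{-1/8}.$$

A learned key matrix is absorbed into $u$, and learned value and decoder matrices are absorbed into $\Phi$. Hence any procedure that returns such a predictor has worst-case risk at least $c_-a_0^2-o(1)$, at every sample size.

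We call $B$ the *gain*. The head of Section 4 has $d=2k$ and gain $(nD)^{O(1)}$, so it satisfies (3) for large $D$ when $n$ is polynomial in $D$. In that regime, one key dimension separates the minimax rate from no learning at all.

Some bound on the gain is needed. Take $k=d=1$, $c_j=v_j=\varrho^j$ with $\varrho>0$ small, and $u=-\varrho^{-i}$. The pooled value is a positive multiple of

$$\sum_j\varrho^{j-i}e^{-\varrho^{j-i}}x_j=e^{-1}x_i+O(\varrho).$$

An exponential gain therefore recovers any token, although only the first and the last can ever be ranked strictly on top.

The proof of Theorem 5.2 has three steps. A determinant argument finds a large set of tokens whose values are highly redundant. Radon's theorem finds in it a support that no query can lift above a constant fraction of the set. A change in the least attended relevant token can then be imitated by a tiny change in many irrelevant ones, and the design hides that change.

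### 5.3 What rules without adaptive selection pay

**Theorem 5.3 (Post-processing does not help).** *For all $n\ge2$ and $D\ge2k$,*

$$\mathcal R(\mathcal L_{\rm link})\asymp\mathcal R(\mathcal L_{\rm aff})\asymp\min\{1,(M/n)^\beta\}.$$

**Theorem 5.4 (The value of a choice among $L$ rules).** *For all $n\ge2$, $D\ge2k$ and $1\le L\le M$,*

$$\mathcal R(\mathcal L_{\rm sel}(L))\asymp\min\Big\{1,\ \Big(\frac M{Ln}\Big)^\beta+\frac{\log M}n\Big\}.$$

*Moreover, for every $L\ge1$ with $\log^2(2L)\le M$,*

$$\mathcal R(\mathcal L_{\rm path}(L))\ge c\min\Big\{1,\Big(\frac M{n\log^2(2L)}\Big)^\beta\Big\}.$$

Up to constants, each well-spent bit of label-dependent choice halves the number of supports. Bits spent on a ridge level or a stopping time are worth far less: a grid of size polynomial in $n$ gains at most a power of $\log n$.

### 5.4 Why neither a link nor tuning removes the factor $M$

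A link rule sees one Gaussian number at each test point. For many supports, that number barely reacts to the part of the target near the test point (Lemma D.1). When $p\ge2$, the rule therefore cannot read the local sign. When $p<2$, it must either confuse nearby constants or confuse a spike with a constant.

For selection, a bound on the mean risk of each candidate is not enough, since the selector can exploit a rare success. We bound the probability of success itself (Lemma D.2). An affine rule with many effective directions is spoiled by its own noise, and one with few directions is aligned with few targets.

## 6 WHAT THESE RESULTS DO AND DO NOT SETTLE

Theorem 5.1 shows that attention loses nothing in rate against any other method. It does not say that attention is the only way to reach this rate. It concerns the class of Definition 4.1, and does not decide whether the logarithms are real for the particular estimator of Anonymous (2026). No algorithm for finding the minimiser is analysed.

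Theorem 5.2 concerns one head with fixed positional codes. Several heads, content-dependent keys, and a separately learned code for each position are outside its scope. We do not claim that condition (3) is the weakest possible.

Theorems 5.3 and 5.4 treat links and finite selection separately. They do not cover a choice among many clipped rules, or tuning over a continuum.

## A PROOF OF THEOREM 5.1: THE UPPER BOUND

### A.1 The double-root witness

**Lemma A.1.** *For every support $S$ and every $\tau>0$, there are $u$ and $W$, with entries bounded by $2^{k+1}\sqrt k\,\tau$ and $2\sqrt k\,D^{k-1}$ respectively, such that*

$$\sup_{x\in[0,1]^D}\|h_{u,W}(x)-x_S\|_\infty\le2kD^k\exp(-\tau D^{-2k}).$$

*Proof.* The points $z_j=e^{\mathrm i\vartheta_j}$ are at mutual distance at least $2\sin(\pi/D)\ge4/D$. Consider

$$P(\vartheta)=\prod_{i\in S}\big(1-\cos(\vartheta-\vartheta_i)\big).$$

This trigonometric polynomial has degree $k$ and is bounded by $2^k$, so its coefficients are bounded by $2^{k+1}$. It vanishes at the angles of $S$. At every other $\vartheta_j$ it equals $\prod_{i\in S}(|z_j-z_i|^2/2)\ge D^{-2k}$.

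Let $u$ be $-\tau\sqrt k$ times the vector of nonconstant coefficients of $P$. Then $\langle u,c_j\rangle=-\tau P(\vartheta_j)+\text{const}$. The mass outside $S$ is therefore $\epsilon\le D\exp(-\tau D^{-2k})$, and each token of $S$ has weight $(1-\epsilon)/k$.

For the decoder, write $z=e^{\mathrm i\vartheta}$ and set

$$r_a(\vartheta)=\operatorname{Re}\Big[\frac z{z_{i_a}}\prod_{a'\ne a}\frac{z-z_{i_{a'}}}{z_{i_a}-z_{i_{a'}}}\Big].$$

Only the frequencies $1,\dots,k$ occur, and $|r_a|\le D^{k-1}$. Hence $r_a(\vartheta_j)=(Wc_j)_a$ for a matrix $W$ with the stated bound. Since $r_a(\vartheta_{i_{a'}})=\mathbf 1\{a=a'\}$,

$$h_{u,W}(x)_a=(1-\epsilon)x_{i_a}+k\sum_{j\notin S}A_j(u)\,x_j\,r_a(\vartheta_j).$$

The error is at most $(1+kD^{k-1})\epsilon$. □

### A.2 The quantised readout

**Lemma A.2.** *We have $\log|\mathcal B_N|\le CN$. Each $b\in\mathcal B_N$ has at most $CN$ nonzero entries, all at levels with $n_\kappa\le N^C$, and $\Phi_b$ is $N^C$-Lipschitz on $\mathbb R^k$. Every $g\in\mathcal G$ is within $CN^{-\bar s}$ of some $\Phi_b$, uniformly on the cube.*

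*Proof.* For any $z\in(0,1)$, the number of $m\in\mathbb Z^d$ with $\|m\|_1\le\varrho$ is at most

$$z^{-\varrho}\sum_{m\in\mathbb Z^d}z^{\|m\|_1}=z^{-\varrho}\Big(\frac{1+z}{1-z}\Big)^d.\tag{4}$$

Fix a level, and write $t=t_\kappa$ and $m=b_{\kappa,\cdot}/\delta_\kappa$. This is an integer vector of dimension at most $Cn_\kappa$, and

$$\|m\|_p\le C_0\,n_\kappa^{1/p}(N/n_\kappa)^{\bar s}\,t^{-\nu}.$$

*Coarse levels, $n_\kappa=Nt$.* Hölder's inequality gives $\|m\|_1\le Cn_\kappa t^{-\bar s-\nu}$. By (4) with $z=\exp(-t^{\bar s+\nu})$, the logarithm of the number of choices is at most $CNt\log(e/t)$. There are at most $CNt$ nonzero entries.

*Fine levels, $n_\kappa=N/t$.* Integrality and $p\bar s-1=2p\nu$ give $\|m\|_1\le\|m\|_p^p\le CNt^{p\nu}$. By (4) with $z=t^2/2$, the logarithm of the number of choices is at most $CN(t^{p\nu}\log(e/t)+t)$. There are at most $CNt^{p\nu}$ nonzero entries, hence none once $n_\kappa>N^C$.

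The $n_\kappa$ form a geometric sequence of ratio at least two. Summing over levels gives the two bounds $CN$.

A network of bounded width, bounded weights and depth $O(\log N)$ is $N^C$-Lipschitz. The dilations used in $\Phi_b$ are at most $N^C$, and its $O(N)$ coefficients are bounded by $C_0$. So $\Phi_b$ is $N^C$-Lipschitz.

Finally, round the coefficients in (S1) towards zero onto the grids $\delta_\kappa\mathbb Z$. This preserves (2). At any point only boundedly many splines of each level are nonzero, so the rounding error is at most $C\sum_\kappa\delta_\kappa\le CN^{-\bar s}$. Replacing $\mathsf M$ by $\check{\mathsf M}$ adds at most $CN\cdot N^{-\bar s-1}$. □

### A.3 The rate

Fix $f\in\mathcal F$. In Lemma A.1 take $\tau=CD^{2k}\log(nD)$, with $C$ so large that the recovery error times the Lipschitz constant of Lemma A.2 is at most $1/n$. Fix $C_1$ so that these witnesses lie in the box. Clipping cannot increase the distance to $f$, so some $T_0\in\mathcal H_n$ has $\|T_0-f\|_\infty\le CN^{-\bar s}$.

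Softmax is 2-Lipschitz from $\ell^\infty$ to $\ell^1$. Hence $h_{u,W}(x)$ is $CB_{\rm sel}$-Lipschitz in $(u,W)$ on the box, uniformly in $x$. Gridding the $2k^2+2k$ parameters gives a $1/n$-net $\mathcal T\subseteq\mathcal H_n$ in the supremum norm, with

$$\log|\mathcal T|\le C(N+\log(nD)).$$

For $T\in\mathcal H_n$ put $\Delta_i=T(X_i)-f(X_i)$ and $Z(T)=n^{-1}\sum_i(\Delta_i^2-2\xi_i\Delta_i)$. The estimator minimises $Z$. With $\lambda=1/(4\sigma^2+2F_\infty^2)$,

$$\mathbb E\big[e^{-\lambda(\Delta_i^2-2\xi_i\Delta_i)}\mid X_i\big]\le e^{-\lambda\Delta_i^2/2}\le1-\lambda\Delta_i^2/4.$$

Thus $\exp\big(\lambda n[\frac14\|T-f\|^2_{L^2(P_X)}-Z(T)]\big)$ has mean at most one. Jensen's inequality gives

$$\mathbb E\max_{T\in\mathcal T}\Big[\tfrac14\|T-f\|^2_{L^2(P_X)}-Z(T)\Big]\le\frac{\log|\mathcal T|}{\lambda n}.$$

The net point $T'$ nearest to $\hat f_n$ satisfies $\mathbb EZ(T')\le\mathbb EZ(T_0)+C/n\le CN^{-2\bar s}+C/n$. Therefore

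$$R(\hat f_n,f)\le C\Big(N^{-2\bar s}+\frac{N+\log n+\log D}n\Big)\le C\Big(n^{-\alpha}+\frac{\log M}n\Big),$$

where we used $\alpha<1$ and $M\ge D$. The clip also gives $R(\hat f_n,f)\le4F_\infty^2$. No property of $P_X$ was used. □

## B THE ATOMS, AND THE LOWER BOUND IN THEOREM 5.1

Fix $\eta\in C_c^\infty(0,1)$ with $\int\eta=0$ and $\int\eta^2=1$, such that $|\eta|\ge1/2$ on a set of measure at least $1-1/(10k)$. A smoothed Haar function will do. For a level $t\ge1$, put $Q_a=\lceil t^{\bar s/s_a}\rceil$ and $Q=\prod_aQ_a\in[t,2^kt]$. Define

$$\psi_{S,\ell}(x)=\prod_{a=1}^k\sqrt{Q_a}\,\eta(Q_ax_{i_a}-\ell_a),\qquad \ell_a\in\{0,\dots,Q_a-1\}.$$

These $MQ$ functions are orthonormal in $L^2$. For equal $S$ they live on disjoint cells, and for different $S$ one uses $\int\eta=0$.

**Lemma B.1.** *There is a structural $a_0>0$ such that the following holds with $a_1=a_0\|\eta\|_\infty^k\ge a_0$. If $\|\theta\|_p\le a_0Q^{1/p-1/2-\bar s}$, then $f=\sum_\ell\theta_\ell\psi_{S,\ell}$ has $\|f\|_\infty\le a_1$, and $f+z\in\mathcal F$ for every constant $z\in[-2a_1,2a_1]$.*

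*Proof.* Disjointness of the cells gives $\|f\|_\infty\le a_1Q^{1/p-\bar s}\le a_1$. For the $k$-variate profile $g$ and every multi-index $m$ with $|m|\le r$, it also gives

$$\|\partial^mg\|_{L^p}\le Ca_0t^{-\bar s}\prod_aQ_a^{m_a}.$$

If $|h_a|\le2^{-v/s_a}$, then $|h_a|Q_a\le2(t^{\bar s}2^{-v})^{1/s_a}$. Bounding $\Delta^r_hg$ either by $g$ itself or by its $r$-th derivative along $h$, we obtain

$$\|\Delta_h^rg\|_{L^p}\le Ca_0t^{-\bar s}\min\{1,(t^{\bar s}2^{-v})^{r/s_{\max}}\}.$$

Multiply by $2^v$ and sum over $v$. Since $r>s_{\max}$, this gives $\|g\|_{B^s_{p,q}}\le Ca_0$. A constant $z$ has Besov norm $|z|$, so any sufficiently small $a_0$ works. □

*Proof of the lower bound in Theorem 5.1.* We use Assouad's lemma and Fano's inequality (Tsybakov, 2009, Chapter 2). The laws of the data under $f$ and $f'$ have Kullback–Leibler divergence at most $c_+n\|f-f'\|_{L^2}^2/(2\sigma^2)$.

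First fix $S$, take $t=n^{1/(2\bar s+1)}$, and let $\theta_\ell=\pm a_0Q^{-\bar s-1/2}$. Neighbouring sign vectors have bounded divergence. Assouad's lemma gives risk at least $cQ^{-2\bar s}\ge cn^{-\alpha}$.

Next take $t=1$ and the $2M\ge4$ targets $\pm\lambda\psi_{S,0}$, where $\lambda^2=\min\{a_0^2,\sigma^2\log(2M)/(2c_+n)\}$. They are $\sqrt2\lambda$-separated, and each has divergence at most $\frac14\log(2M)$ from the zero target. By Fano's inequality, any test among them errs with average probability at least $1/4$. The risk is therefore at least $c\lambda^2$. □

## C PROOF OF THEOREM 5.2

Put $\gamma=1/(2k4^k)$.

### C.1 A support that cannot be isolated

The next lemma is a known type of result (Bárány et al., 1989; Smorodinsky et al., 2008). We include a proof that needs no general position.

**Lemma C.1.** *Every $U\subseteq[D]$ with $|U|\ge k$ contains a set $S$ of size $k$ such that, for every $u$, the set*

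$$H(S,u)=\{j\in U:\langle u,c_j\rangle\ge\min_{i\in S}\langle u,c_i\rangle\}$$

*has at least $\gamma|U|$ elements.*

*Proof.* Enlarging $S$ enlarges $H(S,u)$, so it suffices to find a nonempty $S$ of size at most $k$. Suppose that every such $S$ has a query $u_S$ with $|H(S,u_S)|<\gamma|U|$.

Draw $j_1,\dots,j_{2k+1}$ independently and uniformly from $U$. For $I\subseteq[2k+1]$ with $1\le|I|\le k$, let $S_I=\{j_l:l\in I\}$. The probability that some $j_l$ with $l\notin I$ lies in $H(S_I,u_{S_I})$ is less than $2k\gamma=4^{-k}$. There are fewer than $4^k$ sets $I$.

Hence, for some draw, every subfamily of at most $k$ of the keys $c_{j_l}$ is strictly separated from the others by a hyperplane. By Radon's theorem, any $2k+1$ points of $\mathbb R^{2k-1}$ split into two nonempty subfamilies whose convex hulls meet. One of the two has at most $k$ members, which is a contradiction. □

### C.2 A set of redundant values

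Write $\Sigma_H=B^{-2}I+\sum_{j\in H}v_jv_j^\top$. We use $\log\det\Sigma_H$ as a potential, as is common for linear bandits (Abbasi-Yadkori et al., 2011).

**Lemma C.2.** *For suitable $\gamma_k$ and $D_k$, condition (3) yields a set $U\subseteq[D]$ with $|U|\ge\sqrt D/2$ such that*

$$v_i^\top\Sigma_H^{-1}v_i\le D^{-1/4}\quad\text{for all }i\in U\text{ and all }H\subseteq U\text{ with }|H|\ge\gamma|U|/8.$$

*Proof.* Condition (3) gives $d\le\gamma_k\log D$, so $2d\le D^{1/8}$ for large $D$. Start from $V=[D]$. As long as $|V|\ge\sqrt D$, consider

$$U=\{i\in V:v_i^\top\Sigma_V^{-1}v_i\le2d/|V|\}.$$

The numbers $v_i^\top\Sigma_V^{-1}v_i$, for $i\in V$, sum to at most $d$. Hence $|U|\ge|V|/2$.

If $U$ has the required property, stop. Otherwise let $i$ and $H$ violate it. The matrix $\Sigma_V^{1/2}\Sigma_H^{-1}\Sigma_V^{1/2}$ dominates $I$, and its Rayleigh quotient at $\Sigma_V^{-1/2}v_i$ is at least $D^{-1/4}|V|/(2d)\ge D^{1/8}$. Thus

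$$\det\Sigma_H\le D^{-1/8}\det\Sigma_V,\qquad |H|\ge\gamma|V|/16.$$

Replace $V$ by $H$ and repeat.

If the process never succeeds, it makes at least $\log D/(2\log(16/\gamma))$ replacements before $|V|$ falls below $\sqrt D$. The potential then drops by at least $\log^2D/(16\log(16/\gamma))$. But all the determinants lie in $[B^{-2d},(2D)^d]$, so the total drop is at most $2d\log(BD)\le2\gamma_k\log^2D$. This is impossible for $\gamma_k=1/(64\log(16/\gamma))$. □

### C.3 Hiding one relevant token

Take $U$ from Lemma C.2, and then $S\subseteq U$ from Lemma C.1. Put $f(x)=a_0\prod_{i\in S}\eta(x_i)$, which lies in $\mathcal F$ by Lemma B.1.

Fix $u$ and $\Phi$. We may assume $|\Phi|\le F_\infty$, because clipping increases neither the error nor the Lipschitz constant. The formula for $T$ defines it on all of $\mathbb R^D$. Since $\|T-f\|_{L^2}^2\ge a_0^2-2\langle T,f\rangle$, it suffices to show $|\langle T,f\rangle|\le CD^{-1/8}$.

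Let $i$ be a least attended token of $S$, and put $H_0=H(S,u)\setminus S$. Then $A_j\ge A_i$ for $j\in H_0$, and $|H_0|\ge\gamma|U|/2$ for large $D$.

*Step 1: smoothing the design.* Generate a uniform point $x$ as follows. For each $j\in H_0$, toss a fair coin and draw $x_j$ from the density $2\sin^2(\pi z)$ or $2\cos^2(\pi z)$ on $[0,1]$ accordingly. Draw the other coordinates uniformly. Let $H$ be the set of coordinates that received the sine density. By Chebyshev's inequality, $|H|\ge|H_0|/4\ge\gamma|U|/8$ except with probability at most $4/|H_0|\le CD^{-1/2}$.

Condition on such an $H$ and on all coordinates outside $H$. The density $\rho$ of $x_H$, extended by zero, has a Lipschitz square root. For $w\in\mathbb R^H$ we have $\|\partial_w\sqrt\rho\|_{L^2(\mathbb R^H)}=\pi\|w\|$, because the cross terms integrate to zero. By Cauchy–Schwarz,

$$\|\rho(\cdot-w)-\rho\|_{L^1(\mathbb R^H)}\le2\big\|\sqrt{\rho(\cdot-w)}-\sqrt\rho\big\|_{L^2(\mathbb R^H)}\le2\pi\|w\|.\tag{5}$$

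*Step 2: imitating token $i$.* Let $e=\Sigma_H^{-1}v_i$ and $b_j=\langle v_j,e\rangle$. Then

$$v_i=\sum_{j\in H}b_jv_j+B^{-2}e,\qquad \sum_{j\in H}b_j^2+B^{-2}\|e\|^2=v_i^\top\Sigma_H^{-1}v_i\le D^{-1/4}.$$

Set $w_j=b_jA_i/A_j$ for $j\in H$, and $w_j=0$ otherwise. It follows that

$$\|w\|\le D^{-1/8},\qquad\Big\|A_iv_i-\sum_jA_jw_jv_j\Big\|\le D^{-1/8}/B.$$

Let $T^\circ(x)$ be the value of $T$ after $x_i$ is replaced by zero. The Lipschitz bound gives

$$|T(x)-T^\circ(x+x_iw)|\le D^{-1/8}.$$

*Step 3: conclusion.* By (5), the conditional means of $T^\circ(x+x_iw)$ and $T^\circ(x)$ differ by at most $2\pi F_\infty D^{-1/8}$. The value $f(x)$ is fixed by the conditioning, since $S\cap H=\emptyset$. Averaging, and including the exceptional event of Step 1, gives $|\langle T-T^\circ,f\rangle|\le CD^{-1/8}$. Finally $\langle T^\circ,f\rangle=0$, because $T^\circ$ does not depend on $x_i$ and $\int\eta=0$. □

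## D PROOFS OF THEOREMS 5.3 AND 5.4

At level $t$, put $\mathcal E=a_0^2Q^{-2s_*}$. Given a support $S$, we use one of two priors.

- If $p\ge2$, take $f=\sqrt{\mathcal E/Q}\sum_\ell\varepsilon_\ell\psi_{S,\ell}$ with independent fair signs.
- If $p<2$, take $f=\pm\sqrt{\mathcal E}\,\psi_{S,\ell}$ with a fair sign and a uniform cell $\ell$.

Both satisfy the hypothesis of Lemma B.1, and both have $\|f\|_{L^2}^2=\mathcal E$. We write $f(X)=(f(X_i))_{i\le n}$.

### D.1 One linear statistic sees little of most supports

We use the following case of Tikhomirov (2018, Theorem 1).

**(T)** Let $Z\in\mathbb R^m$ be centred with identity covariance, and suppose $\mathbb E\langle Z,e\rangle^4\le K$ for all unit vectors $e$. Let $Z_1,\dots,Z_{n'}$ be independent copies, with $n'\ge2m$. With probability at least $1-1/m$, and for a universal $C$,

$$\Big\|\frac1{n'}\sum_iZ_iZ_i^\top-I\Big\|\le C\Big[\frac{\max_i\|Z_i\|^2}{n'}+\sqrt{\frac{Km}{n'}}\,\log^4\frac{n'}m\Big].$$

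Take consecutive blocks $I_1,\dots,I_k\subseteq[D]$ of size $\lfloor D/k\rfloor$. Let $\mathcal S$ be the family of supports with one element in each block. Its size $m$ satisfies $m\ge2$ and $M\le(2k)^km$. Choose

$$t=\max\{1,n/M\}^{1/(2s_*+1)},\qquad\Lambda=Q^{2s_*+1}.$$

Then $n\le M\Lambda$, $\mathcal E\Lambda/Q=a_0^2$, and $\mathcal E\asymp\min\{1,(M/n)^\beta\}$.

**Lemma D.1.** *Draw $x$ uniformly from the cube and $S$ uniformly from $\mathcal S$, independently of each other and of $(X,\omega)$. Let $\psi=\psi_{S,\ell(S,x)}$ be the atom whose cell contains $x$. For any unit vector $w=w(X,\omega,x)\in\mathbb R^n$, with probability at least $1/5$,*

$$|\psi(x)|\ge2^{-k}\sqrt Q\qquad\text{and}\qquad|\langle w,\psi(X)\rangle|\le C\sqrt\Lambda.\tag{6}$$

*Proof.* Fix $x$ and put $Z(x')=(\psi_{S,\ell(S,x)}(x'))_{S\in\mathcal S}$. This is the tensor product over $a$ of the vectors $(\zeta_j)_{j\in I_a}$, where

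$$\zeta_j=\sqrt{Q_a}\,\eta(Q_ax'_j-\lfloor Q_ax_j\rfloor).$$

For uniform $x'$, the $\zeta_j$ are independent and centred, with unit variance and $\mathbb E\zeta_j^4\le CQ_a$. So $Z$ is centred with identity covariance, and $\|Z\|^2\le CmQ$.

If the variables $Y_j$ are independent of block $I_a$, then conditioning on them and using the triangle inequality gives

$$\Big\|\sum_{j\in I_a}\zeta_jY_j\Big\|_4^2\le C\sqrt{Q_a}\,\Big\|\sum_jY_j^2\Big\|_2\le C\sqrt{Q_a}\sum_j\|Y_j\|_4^2.$$

Applying this to each block in turn yields $\mathbb E\langle Z,e\rangle^4\le CQ$ for unit $e$.

Apply (T) to $n'=\lceil10c_+(2k)^km\Lambda\rceil\ge10c_+n$ uniform points. Its right-hand side is at most $C(1+Q^{-s_*}\log^4(2Q))\le C$. Hence $\|\sum_{i\le n'}Z_iZ_i^\top\|\le Cm\Lambda$ with probability at least $1/2$.

The actual design can be generated from a sequence of uniform points by accepting each with probability $p_X/c_+$. On average, $n$ acceptances take $c_+n$ proposals. By Markov's inequality, $n'$ proposals suffice with probability at least $9/10$. Deleting summands does not increase the norm, so $\|\sum_{i\le n}Z(X_i)Z(X_i)^\top\|\le Cm\Lambda$ with probability at least $2/5$. On this event every unit vector $w$ satisfies

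$$\frac1m\sum_{S\in\mathcal S}\langle w,\psi_{S,\ell(S,x)}(X)\rangle^2\le C\Lambda.$$

Markov's inequality over $S$, with a larger $C$, gives the second part of (6) at a further cost of $1/10$ in probability. By the choice of $\eta$, the first part fails with probability at most $1/10$. □

### D.2 The lower bound for arbitrary links

Fix $\hat f\in\mathcal L_{\rm link}$ with worst-case risk $R^*$. By changing $\phi$, we may assume $\|w\|=1$. Given $(X,\omega,x)$, define

$$\rho(f)=\mathbb E_\xi(\hat f(x)-f(x))^2,$$

the responses being generated by $f$. For uniform $x$ and every $f\in\mathcal F$, we have $\mathbb E\rho(f)\le R^*/c_-$.

The statistic $\langle w,y\rangle$ has law $N(\langle w,f(X)\rangle,\sigma^2)$. Two such laws whose means differ by a bounded amount have overlap bounded below. Thus

$$|\langle w,f(X)-f'(X)\rangle|\le C\quad\Longrightarrow\quad\rho(f)+\rho(f')\ge c\,(f(x)-f'(x))^2.\tag{7}$$

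*Case $p\ge2$.* Use the dense prior, with signs independent of everything else. On the event (6), flipping the sign of the atom $\psi$ changes the mean of the statistic by at most $C\sqrt{\mathcal E\Lambda/Q}\le C$. It changes $f(x)$ by at least $2^{1-k}\sqrt{\mathcal E}$. By (7), the average of $\rho(f)$ over the signs is at least $c\mathcal E$ on this event. Lemma D.1 gives $R^*\ge c\mathcal E$.

*Case $p<2$.* Identify a number $z$ with the constant function, and define

$$Y=\int_{-2a_1}^{2a_1}\rho(z)\,dz+\frac1Q\int_{-a_1}^{a_1}\rho(z+\sqrt{\mathcal E}\,\psi)\,dz.$$

The second integrand is at most $\sum_\ell\rho(z+\sqrt{\mathcal E}\psi_{S,\ell})$. This sum runs over $Q$ members of $\mathcal F$ that do not depend on $x$. Hence $\mathbb EY\le6a_1R^*/c_-$.

We claim that $Y\ge c\mathcal E$ on the event (6). Put $\mu_0=\langle w,\mathbf 1\rangle$ and $\mu_1=\langle w,\psi(X)\rangle$.

Suppose first that $|\mu_0\psi(x)|\le2|\mu_1|$. Then $\sqrt{\mathcal E}|\mu_0|\le C\sqrt{\mathcal E\Lambda/Q}\le C$, so (7) gives $\rho(z)+\rho(z+\sqrt{\mathcal E})\ge c\mathcal E$. Integrating over $|z|\le a_1$ proves the claim, since $\sqrt{\mathcal E}\le a_1$.

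Otherwise $\mu_0\ne0$, and $\delta=\sqrt{\mathcal E}\mu_1/\mu_0$ satisfies $|\delta|\le\frac12\sqrt{\mathcal E}|\psi(x)|\le a_1$. The targets $z+\delta$ and $z+\sqrt{\mathcal E}\psi$ give the statistic the same law. Their values at $x$ differ by at least $\frac12\sqrt{\mathcal E}|\psi(x)|$, so

$$\rho(z+\delta)+\rho(z+\sqrt{\mathcal E}\psi)\ge c\,\mathcal EQ.$$

Dividing by $Q\ge1$ and integrating over $|z|\le a_1$ proves the claim again.

Lemma D.1 now gives $R^*\ge c\mathcal E$. This is the lower bound in Theorem 5.3. □

### D.3 An affine rule rarely succeeds

For a matrix $G$ with singular values $\varsigma_i$, put $\mathrm{df}(G)=\sum_i\min\{1,\varsigma_i^2\}$.

**Lemma D.2.** *Let $\theta$ be a random unit vector in $\mathbb R^J$ with $\mathbb E\theta\theta^\top=I/J$. Let $\mu\in\mathbb R^n$ be a function of $\theta$, and let $\zeta\sim N(0,I_n)$ be independent of $\theta$. Fix $b\in\mathbb R^J$, $G\in\mathbb R^{J\times n}$ and $\Gamma\ge1$. Say that $(b,G)$ succeeds if $\|\mu\|^2\le\Gamma$ and $\|b+G(\mu+\zeta)-\theta\|\le1/4$. The probability of success is at most $C\Gamma/J$.*

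*Proof.* For any vector $e$, a Gaussian integral gives

$$\mathbb P(\|e+G\zeta\|\le\tfrac14)\le e^{1/32}\,\mathbb Ee^{-\|e+G\zeta\|^2/2}\le2\prod_i(1+\varsigma_i^2)^{-1/2}\le2^{1-\mathrm{df}(G)/2}.\tag{8}$$

This bounds the probability of success given $\theta$.

Let $P$ be the orthogonal projection onto the span of $b$ and the left singular vectors with $\varsigma_i>1$. Put $v=G^\top(I-P)\theta$. Then

$$\mathbb E\|P\theta\|^2\le\frac{\mathrm{df}(G)+1}J,\qquad\mathbb E\|v\|^2\le\frac{\mathrm{df}(G)}J.\tag{9}$$

On success, taking the inner product of the error with $(I-P)\theta$ gives

$$\tfrac34\le\|P\theta\|^2+\sqrt\Gamma\|v\|+|\langle v,\zeta\rangle|.$$

One of the three terms is at least $1/4$, so

$$1\le4\|P\theta\|^2+16\Gamma\|v\|^2+16\langle v,\zeta\rangle^2.\tag{10}$$

Multiply (10) by the indicator of success and average over $\zeta$, using Cauchy–Schwarz and (8). Then average over $\theta$, using (9). The probability of success is at most

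$$C\,2^{-\mathrm{df}(G)/4}(\mathrm{df}(G)+1)\,\Gamma/J\le C\Gamma/J.\qquad\square$$

*Proof of the lower bounds in Theorem 5.4.* Draw $S$ uniformly from all $M$ supports, and then $f$ from the prior at level

$$t=C_2\max\{1,Ln/M\}^{1/(2s_*+1)},$$

where $C_2\ge1$ will be chosen below. Let $\theta\in\mathbb R^J$, with $J=MQ$, be the coefficient vector of $f/\sqrt{\mathcal E}$. It is a unit vector with $\mathbb E\theta\theta^\top=I/J$.

Put $\mu=f(X)/\sigma$, $\zeta=\xi/\sigma$ and $\Gamma=1+4c_+n\mathcal E/\sigma^2$. Markov's inequality gives $\mathbb P(\|\mu\|^2>\Gamma)\le1/4$.

Given $(X,\omega)$, the coefficient vector of $\hat f_l/\sqrt{\mathcal E}$ has the form $b_l+G_l(\mu+\zeta)$. By Lemma D.2, some candidate succeeds with probability at most

$$\frac{CL\Gamma}J\le C\Big(\frac L{MQ}+\frac{Ln}{MQ^{2s_*+1}}\Big)\le\frac C{C_2}\le\frac14,\tag{11}$$

provided $C_2$ is large. By Bessel's inequality, with probability at least $1/2$ every candidate has squared $L^2$ error at least $\mathcal E/16$. Whatever the selector, the risk is at least

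$$c\mathcal E\ge c\min\{1,(M/(Ln))^\beta\}.$$

The term $(\log M)/n$ comes from Theorem 5.1.

For $\mathcal L_{\rm path}(L)$ we have $b_l=0$ and $G_l=G_0\varphi_l(\mathbf K)$ for one matrix $G_0$. Thus $G_1G_1^\top\preceq\dots\preceq G_LG_L^\top$. By (8), the candidates with $\mathrm{df}(G_l)>2\log_2(16L)$ succeed with total probability at most $1/8$.

If other candidates remain, let $l_*$ be the largest of their indices. Form $P$ from $G_{l_*}$, and put $v_l=G_l^\top(I-P)\theta$. For $l\le l_*$ we have $\|v_l\|\le\|v_{l_*}\|$, and success of candidate $l$ implies (10) with $v=v_l$. The Gaussian maximal inequality gives

$$\mathbb E_\zeta\max_{l\le l_*}\langle v_l,\zeta\rangle^2\le C\log(2L)\|v_{l_*}\|^2.$$

By (9), one of these candidates succeeds with probability at most $C\log^2(2L)\Gamma/J$. Now use $\log^2(2L)$ in place of $L$ in the choice of $t$ and in (11). With probability at least $3/8$, every candidate has squared error at least $\mathcal E/16$. □

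### D.4 The matching upper bounds

We use the device of adding the test point to the sample with response zero (Vovk, 2001), together with the leave-one-out analysis of Forster & Warmuth (2002).

Let $V$ be a finite-dimensional space of continuous functions. Given a test point $X_{n+1}$, let $\Pi$ be the orthogonal projection of $\mathbb R^{n+1}$ onto $\{(v(X_i))_{i\le n+1}:v\in V\}$. Set

$$\hat f_V(X_{n+1})=\sum_{j\le n}\Pi_{n+1,j}\,y_j.$$

Its coefficients are bounded by one, so $\hat f_V\in\mathcal L_{\rm aff}$. Let $\mathbf f$ and $\mathbf y$ be the vectors of target values and responses at $n+1$ independent observations. Exchangeability and $\|\Pi\|_F^2\le\dim V$ give

$$R(\hat f_V,f)=\frac{\mathbb E\|(\Pi-\operatorname{diag}\Pi)\mathbf y-\mathbf f\|^2}{n+1}\le2\inf_{v\in V}\|f-v\|^2_{L^2(P_X)}+\frac{(2F_\infty^2+\sigma^2)\dim V}{n+1}.\tag{12}$$

If $Ln<M$, the zero rule attains the claimed rate. Otherwise put $t=(Ln/M)^{1/(2s_*+1)}$, and split the supports into $L$ groups of size at most $2M/L$. Let $V_l$ be spanned by the functions $\mathsf M_{\kappa,j}(x_S)$ with $n_\kappa\le t$ and $S$ in group $l$. Then $\dim V_l\le CMt/L$.

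By bounded overlap and (2), level $\kappa$ of the expansion (S1) has $L^2$ norm at most $Cn_\kappa^{-1/2}\|b_{\kappa,\cdot}\|_2\le Cn_\kappa^{-s_*}$. So, for the group $l^\circ$ that contains the true support, (12) gives

$$R(\hat f_{V_{l^\circ}},f)\le C\Big(t^{-2s_*}+\frac{Mt}{Ln}\Big)\le C\Big(\frac M{Ln}\Big)^\beta.$$

With $L=1$ this completes Theorem 5.3, since $\mathcal L_{\rm aff}\subseteq\mathcal L_{\rm link}$.

For general $L$, let $\hat l$ index the candidate nearest in $L^2$ to the transformer $\hat f_n$. The triangle inequality gives

$$\|\hat f_{V_{\hat l}}-f\|_{L^2}\le\|\hat f_{V_{l^\circ}}-f\|_{L^2}+2\|\hat f_n-f\|_{L^2}.$$

The norms of $L^2$ and $L^2(P_X)$ are equivalent, and $n^{-\alpha}\le(M/(Ln))^\beta$. By Theorem 5.1, the selected rule has risk at most $C[(M/(Ln))^\beta+(\log M)/n]$. When this exceeds $F_\infty^2$, use the zero rule instead. This completes Theorem 5.4. □
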